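# Robust Q-Learning without Time-Scale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized robust Markov decision processes (MDPs) can be learned with two tables, one of Q-values and one of dual variables, both updated once per observed transition. The existing guarantee for this algorithm lets the ratio $c$ of the dual step size to the Q step size tend to infinity. We ask how large the ratio has to be, and we find a finite threshold. Let $\lambda$ be the penalty and $H=(1-\gamma)^{-1}$. If $c$ is at least the risk tolerance of the divergence, an explicit constant, then the algorithm converges under the same sampling conditions as ordinary Q-learning and needs $\widetilde{\mathcal O}(\varepsilon^{-2})$ samples. For the KL penalty, a ratio works for all discount factors if and only if $c\ge\lambda$. For the $\chi^2$ penalty, every $c>\lambda+H/2$ works, and for fixed $\lambda$ the critical ratio is asymptotic to $H/2$. Failure also occurs along a single geometrically mixing trajectory: if $c$ and $\lambda$ are at most $H/100$, one wrong table entry can start an error of size $0.9H$ that circulates forever.

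## 1 Introduction

A robust MDP evaluates a policy against an adversary who perturbs the transition probabilities (Iyengar, 2005; Nilim and El Ghaoui, 2005). Yang et al. (2023) studied the penalized form, in which the adversary pays $\lambda$ times an $f$-divergence. Its Bellman backup is the maximum, over one scalar, of an expectation under the nominal model. This gives a simple model-free method, their Algorithm 2. After each transition, it takes a gradient step of size $\alpha_t$ on a dual variable and a Q-learning step of size $\beta_t$.

Their analysis uses $\alpha_t\asymp t^{-2/3}$ and $\beta_t\asymp t^{-1}$, so that the dual variable stays nearly optimal. It assumes a fixed, fast mixing behavior policy and gives the rate $t^{-1/3}$. It is unclear whether the separation is needed. At the solution the backup is stationary in the dual variable, so a dual error matters only at second order. Away from the solution, however, the backup with a stale dual variable is not a contraction. This raises the following question.

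> *How much faster than the Q-function must the dual variable be learned?*

**Contributions.** We set $\alpha_t=c\beta_t$. We call $c$ *safe* if the algorithm converges on every MDP under the classical sampling conditions for Q-learning.

In Section 3 we prove that $c$ is safe once it is at least $\lambda\sup_w wf''(w)$, where $w$ ranges over the likelihood ratios that the algorithm can meet. For $\chi^2$, anything above half of this value is safe. The behavior policy may depend on the current Q-values, a case that Yang et al. leave open. In their example ($\chi^2$ with $\lambda=H$), the leading term of the sample complexity drops from $H^{15}d_{\min}^{-9}\varepsilon^{-3}$ to $H^5d_{\min}^{-1}\varepsilon^{-2}$, where $d_{\min}$ is the least stationary probability.

In Section 4 we give matching counterexamples with six states. For fixed $\lambda$ and $\gamma\to1$, the critical ratio tends to $\lambda$ for KL and is asymptotic to $H/2$ for $\chi^2$.

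Those counterexamples choose the order of the queries. In Section 5 we show that $\chi^2$ requires a ratio of order $H$ even for one trajectory of a fixed, geometrically mixing chain.

**Related Work.** Most model-free methods for robust MDPs separate the inner problem from the Q-update. Huang and Haskell (2018) use an inner loop, and Wang et al. (2024) use batches from a generative model. Liang et al. (2024) use three time scales. Wang and Zhang (2026) use two, for an approximation of the KL constraint, and Thoppe et al. (2026) analyze a two-time-scale method for exponential utility. For total variation constraints, Jiao and Li (2026) obtain $\widetilde{\mathcal O}(\varepsilon^{-2})$ samples from one trajectory by stage-wise resampling, with a better power of $H$ than ours. Shen et al. (2014) give a one-table rule for shortfall risk. For KL with $c=\lambda$, the two tables studied here reduce, when started consistently, to a rule of that kind.

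General theories of coupled stochastic approximation allow step sizes of the same order under Euclidean monotonicity or contraction assumptions (Shen and Chen, 2022; Huang et al., 2024; Chandak, 2025). They give sufficient conditions. We know of no earlier threshold for tabular robust Q-learning, and of no earlier example in which a slow dual variable prevents its convergence.

Several of our ideas have precedents. Replacing a maximization inside Q-learning by an online learner is the idea of V-learning (Bai et al., 2020). The shrinking error bounds follow Tsitsiklis (1994) and Even-Dar and Mansour (2003). Williams and Baird (1993) showed that asynchronous policy iteration can cycle on a ring, and that a sign condition on the Bellman residual prevents this. Section 4 and Lemma C.1 are in that spirit, although our examples have only one action.

Section 2 fixes the setting, Sections 3–5 present the results, and Section 6 concludes. All proofs are in the appendix.

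## 2 Preliminaries

We write $x_+=\max\{x,0\}$ and $H=(1-\gamma)^{-1}$, and $\Pi$ denotes the projection onto $[0,H]$.

**Distributionally Robust Optimization.** We make one assumption on the divergence.

**Assumption 2.1.** *The function $f$ is $C^2$ on $(0,\infty)$, with $f''>0$, $f(1)=f'(1)=0$, $f(0)=f(0+)$, and $f'(w)\to\infty$ as $w\to\infty$.*

For $\lambda>0$ put
$$\phi(x)=\sup_{w\ge0}\{wx-\lambda f(w)\},\qquad L=\phi'(H)\ge1 .$$
The function $\phi$ is convex, nondecreasing and $C^1$, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi(x)\ge x$. Where $w=\phi'(x)>0$, we have $x=\lambda f'(w)$, so $\phi'(x)/\phi''(x)=\lambda wf''(w)$. This quotient is the Arrow–Pratt risk tolerance of the utility $-\phi(-\,\cdot)$. We define the *risk tolerance* of the problem as
$$\tau=\lambda\sup\{wf''(w):\ w>0,\ \phi'(-H)\le w\le\phi'(H)\}.$$

| Divergence | $f(w)$ | $\phi(x)$ | $\tau$ |
|---|---|---|---|
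| KL | $w\ln w-w+1$ | $\lambda(e^{x/\lambda}-1)$ | $\lambda$ |
| $\chi^2$ | $(w-1)^2$ | $(x+2\lambda)_+^2/(4\lambda)-\lambda$ | $2\lambda+H$ |

For the Cressie–Read family, $f''(w)=w^{k-2}$ with $k\ge1$, we get $\tau=\lambda+(k-1)H$.

**Robust Markov Decision Processes.** Let $\langle\mathcal S,\mathcal A,P^*,R,\gamma\rangle$ be a finite MDP with rewards in $[0,1]$ and $\gamma\in(0,1)$. For a pair $z=(s,a)$ and $V\in[0,H]^{\mathcal S}$, let
$$\widehat J(\eta,v)=\eta-\phi(\eta-v),\qquad J^z(\eta,V)=\mathbb E_{s'\sim P^*(\cdot|z)}\widehat J(\eta,V(s')).$$
The symbol $\partial$ denotes the derivative in $\eta$. By duality (Ben-Tal and Teboulle, 2007),
$$\mathcal R^z(V):=\inf_{P\ll P^*(\cdot|z)}\big\{\mathbb E_PV+\lambda D_f(P\|P^*(\cdot|z))\big\}=\max_\eta J^z(\eta,V).$$
The maximizer $\eta_V$ is the unique zero of $\partial J^z(\cdot,V)$, and it lies in $[0,H]$. The map $\mathcal R^z$ is monotone and $1$-Lipschitz in $\|\cdot\|_\infty$. The optimal robust Q-function is the unique solution of $Q^*(z)=R(z)+\gamma\mathcal R^z(V^*)$, where $V^*=\max_aQ^*(\cdot,a)$. Its entries lie in $[0,H]$.

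**Algorithm 1 (robust Q-learning with ratio $c>0$).** Start from tables $Q_0,\eta_0$ with entries in $[0,H]$. At time $t$, choose a pair $z_t$ and a step $\beta_t\in[0,1]$, both of which may depend on the past. Receive $s_t'\sim P^*(\cdot|z_t)$ and a reward $r_t\in[0,1]$ with conditional mean $R(z_t)$. With $V_t=\Pi\max_aQ_t(\cdot,a)$, update only the entries at $z_t$:
$$\begin{aligned}
Q_{t+1}(z_t)&=(1-\beta_t)Q_t(z_t)+\beta_t\big(r_t+\gamma\widehat J(\eta_t(z_t),V_t(s_t'))\big),\\
\eta_{t+1}(z_t)&=\Pi\big(\eta_t(z_t)+c\beta_t\,\partial\widehat J(\eta_t(z_t),V_t(s_t'))\big).
\end{aligned}$$

This is Algorithm 2 of Yang et al. (2023), with $V_t$ clipped as in their Algorithm 1. Since $-LH\le\widehat J(\eta,v)\le v$ on $[0,H]^2$, the entries of $Q_t$ stay in $[-LH,H]$. Hence $\Delta_t=Q_t-Q^*$ satisfies $\|\Delta_t\|_\infty\le2LH$.

Write $\beta_t(z)=\beta_t\mathbf 1(z_t=z)$. The classical conditions for Q-learning are as follows (Tsitsiklis, 1994). They cover both trajectories and generative models.

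**Assumption 2.2.** *Almost surely, $\sum_t\beta_t(z)=\infty$ for every $z$, and $\sum_t\beta_t^2<\infty$.*

Given $(f,\lambda,\gamma)$, the ratio $c$ is *safe* if $Q_t\to Q^*$ almost surely for every MDP, all initial tables, and all sampling rules satisfying Assumption 2.2. The *critical ratio* $c^*$ is the supremum of the ratios that are not safe, or $0$ if there are none.

## 3 Convergence with a Constant Ratio

Since $J^z(\eta,V)\le\mathcal R^z(V)$, a wrong dual variable can only bias $Q$ downward. While it does so, it is itself moving toward the right value. We charge the loss in $Q$ to that movement, so we never need to bound the tracking error $\eta_t-\eta_{V_t}$. The proofs are in Appendix A.

**Barriers.** Fix $z$, $W\in[0,H]^{\mathcal S}$ and $\theta\ge1$. A *$\theta$-barrier* for $(z,W)$ is a convex $C^1$ function $b$ on $[0,H]$ such that $b(\eta_W)=b'(\eta_W)=0$, the function $cb'$ is $\theta$-Lipschitz, and
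$$J^z(\eta,V)-c\,b'(\eta)\,\partial J^z(\eta,V)\ \ge\ \mathcal R^z(W)+b(\eta)\tag{1}$$
for all $\eta\in[0,H]$ and $W\le V\le H$. Inequality (1) says that the mean target of the corrected entry $Q-\gamma b(\eta)$ is at least the exact backup of $W$, whatever the value of $\eta$.

**Lemma 3.1.** *If $c\ge\tau$, every $(z,W)$ has a $\theta$-barrier with $\theta=e^{H/c}$.*

For $\chi^2$, a barrier adapted to the law of $W(s')$ gains a factor of two.

**Lemma 3.2.** *For $\chi^2$ and $c>\lambda+H/2$, every $(z,W)$ has a $\theta$-barrier with $\theta=2c/(2c-2\lambda-H)$.*

**Error Decomposition.** For a sequence $\xi=(\xi_k)$, define
$$\Gamma_{u,t}(z)=\prod_{k=u}^{t-1}(1-\beta_k(z)),\qquad \mathsf A_t[\xi](z)=\sum_{k<t}\beta_k(z)\Gamma_{k+1,t}(z)\,\xi_k .$$
Put $C_0=2LH+\theta H^2/c$.

**Lemma 3.3.** *Suppose that every $(z,W)$ has a $\theta$-barrier, and fix $M>0$. There are martingale difference sequences $\xi^+$ and $\xi^-$, whose terms have conditional range at most $3\theta LH$, with the following property. Put $N_t=\max_\pm|\mathsf A_t[\xi^\pm]|$. If $\|\Delta_k\|_\infty\le M$ for $u\le k<t$, then entrywise*
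$$|\Delta_t|\le\gamma M+(C_0+N_u)\Gamma_{u,t}+N_t+\tfrac12\theta cL^2\,\mathsf A_t[\beta].\tag{2}$$

The factor in front of $M$ is $\gamma$, as it would be with an exact inner solver. This yields our two convergence results.

**Theorem 3.1.** *Every $c\ge\tau$ is safe. For $\chi^2$, every $c>\lambda+H/2$ is safe.*

**Theorem 3.2.** *Let $c$ and $\theta$ be as in Lemma 3.1 or Lemma 3.2. Fix $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $T\ge1$. Put $K=\lceil H\ln(4LH/\varepsilon)\rceil$ and $\iota=\ln(4|\mathcal S||\mathcal A|KT/\delta)$, and use the constant step*
$$\beta=\min\Big\{\frac{\varepsilon^2}{288\,\theta^2L^2H^4\iota},\ \frac{\varepsilon}{4\theta cL^2H}\Big\}.$$
*Divide time into rounds. A round ends once every pair has been visited $\lceil\beta^{-1}\ln(8HC_0/\varepsilon)\rceil$ times in it. Then, for any sampling rule, with probability at least $1-\delta$ we have $\|\Delta_t\|_\infty\le\varepsilon$ at all times $t\le T$ after the end of round $K$.*

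Suppose that the pairs form an ergodic Markov chain with mixing time $t_{\rm mix}$ and least stationary probability $d_{\min}$. Li et al. (2022) show that, for an absolute constant $C$ and any starting pair, $t\ge Ct_{\rm mix}d_{\min}^{-1}\ln(4|\mathcal S||\mathcal A|/\delta)$ steps visit every pair at least $td_{\min}/2$ times with probability at least $1-\delta$. Applying this to each round, accuracy $\varepsilon$ takes
$$\widetilde{\mathcal O}\left(\frac1{d_{\min}}\Big(\frac{\theta^2L^2H^5}{\varepsilon^2}+\frac{\theta cL^2H^2}{\varepsilon}+Ht_{\rm mix}\Big)\right)$$
samples. For $\chi^2$ with $c=2\lambda+H$, we have $\theta=2$ and $L=1+H/(2\lambda)$. At $\lambda=H$ the bound is $\widetilde{\mathcal O}\big(d_{\min}^{-1}(H^5\varepsilon^{-2}+Ht_{\rm mix})\big)$.

**Discussion.** The safe ratios depend only on $f$, $\lambda$ and $\gamma$, which the learner knows. The barrier of Lemma 3.2 depends on $P^*$, but it appears only in the analysis. We do not claim that the powers of $H$, $L$ and $\theta$ in Theorem 3.2 are optimal.

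## 4 Lower Bounds with a Generative Model

Consider six states $u_i,w_i$ ($i\in\mathbb Z_3$), one action, and all rewards equal to $1$. Then $Q^*\equiv H$. State $w_i$ moves to $u_i$. State $u_{i+1}$ moves to $u_i$ with probability $p$, and to $w_i$ otherwise. The proofs for this section are in Appendix B.

**Mean Dynamics.** Suppose that we query one state repeatedly, so that the values of its successors stay fixed. Measure time by the sum of the steps and write $Q=1+\gamma y$. The two entries of the state then have mean dynamics
$$\dot y=J(\eta,V)-y,\qquad\dot\eta=c\,\partial J(\eta,V),\tag{3}$$
with equilibrium $(y,\eta)=(\mathcal R(V),\eta_V)$.

**Passing on an Error.** Start (3) for the state $u_{i+1}$ at its equilibrium for $(V(u_i),V(w_i))=(0,H)$, and run it with $(V(u_i),V(w_i))=(0,1)$. We call this the *test trajectory*. If $\eta$ falls slowly, $y$ undershoots its new equilibrium. An undershoot that makes $Q$ negative passes on the error at $u_i$ with no discounting.

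**Lemma 4.1.** *Suppose that the test trajectory has $1+\gamma y(t_*)<0$ for some $t_*$. Let $Q_0(u_0)=0$ and $Q_0=H$ elsewhere. There is a constant $C$ such that every deterministic step sequence with $\sum_t\beta_t=\infty$ admits a deterministic query order, with $\sum_t\beta_t(z)=\infty$ for all $z$, for which*
$$\mathbb P\big(\|\Delta_t\|_\infty\ge H\text{ for all }t\big)\ge1-C\textstyle\sum_t\beta_t^2 .$$
*In particular, $c$ is not safe.*

**Theorem 4.1.**

*(a) If $c<\lambda\liminf_{w\to\infty}wf''(w)$, then $c$ is not safe for any $\gamma$ sufficiently close to $1$.*

*(b) For $\chi^2$ and each $\epsilon\in(0,1)$, there is $H_0$ such that, whenever $H\ge H_0$ and $\lambda\le H/\epsilon$, no ratio $c\le(1-\epsilon)\max\{H/2,\ \lambda+H/4\}$ is safe.*

Theorems 3.1 and 4.1 together answer our question.

**Corollary 4.1.** *If $wf''(w)$ is nondecreasing, then $c$ is safe for every discount factor if and only if*
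$$c\ge\lambda\sup_{w>0}wf''(w).$$
*For fixed $\lambda$ and $\gamma\to1$, we have $c^*\to\lambda$ for KL and $(1-\gamma)c^*\to1/2$ for $\chi^2$.*

**Discussion.** Among the Cressie–Read divergences with $k\ge1$, only KL has a ratio that is safe at all horizons. The threshold cannot be found by linearization. At the solution $\partial J=0$, so the linearized mean dynamics of our examples are block triangular and stable for every $c>0$.

## 5 Lower Bounds with Markovian Data

We now take the $\chi^2$ penalty and let the chain choose the order of the updates. The MDP $\mathcal M(n,\pi)$ has states $\mathbb Z_n$, one action, and all rewards equal to $1$. From state $i$ it moves to $i-1$ with probability $1-\pi$, and to a uniformly random state with probability $\pi>0$. Its stationary law is uniform, and its distance to stationarity after $t$ steps is at most $(1-\pi)^t$. It therefore satisfies the mixing assumption of Yang et al. (2023). Again $Q^*\equiv H$. The proofs are in Appendix C.

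**Mean Dynamics.** Put $a=H/(4\lambda)$, $\sigma=c/H$, and
$$q_i=1-\frac{Q(i)}H,\quad d_i=1-\frac{\eta(i)}H,\quad e_i=\min\{q_i,1\},\quad x_i=e_{i-1}-d_i .$$
Let $\psi(x)=\phi(Hx)/H-x$. Then $\psi'(x)=\max\{2ax,-1\}$ and $0\le\psi(x)\le ax^2$. The iterates stay in the box $0\le q_i\le1+a$, $0\le d_i\le1$. For $\pi=0$, in the time $\sum\beta_t/n$, the mean dynamics are
$$\dot q_i=h_i:=-q_i+\gamma\big(e_{i-1}+\psi(x_i)\big),\qquad\dot d_i=\sigma\psi'(x_i).\tag{4}$$
A *$\nu$-solution* is a $C^1$ path on $[0,\infty)$ in this box that satisfies each equation in (4) up to an error of at most $\nu$.

**A Circulating Front.** A sudden collapse of $V(i-1)$ leaves $\eta(i)$ far too high, which makes $V(i)$ collapse too. We show that this front stays steep, and that the states behind it recover before it returns.

**Lemma 5.1.** *Let $\gamma\ge0.9$, $a\ge25$ and $0<\sigma\le0.01$. There are $n$ and $\nu>0$ with the following property. If a $\nu$-solution starts within $\nu$ of the point with $q_0=1$ and all other coordinates zero, then $\max_ie_i\ge0.93$ at all times.*

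**Theorem 5.1.** *Take the $\chi^2$ penalty with $\gamma\ge0.9$, $\lambda\le H/100$ and $c\le H/100$. There are $n$, $\pi>0$ and $C$ such that the following holds. Run Algorithm 1 along one trajectory of $\mathcal M(n,\pi)$, with deterministic nonincreasing steps satisfying $\sum_t\beta_t=\infty$. Start with every entry of both tables at its correct value $H$, except that $Q_0(0)=0$. Then*
$$\mathbb P\big(\|Q_t-Q^*\|_\infty\ge0.9H\text{ for all }t\big)\ge1-C\textstyle\sum_t\beta_t^2 .$$

**Discussion.** For steps $\beta_t=\kappa/(t+t_0)$, the failure probability tends to one as $t_0\to\infty$. Shrinking both step sizes therefore does not help. For $\gamma\ge0.9$ and $\lambda\le H/100$, Theorems 3.1 and 5.1 place the critical ratio for fixed behavior policies between $0.01H$ and $0.51H$.

## 6 Concluding Remarks

Penalized robust Q-learning converges with a constant ratio of step sizes, but the ratio cannot be arbitrary. We have determined the critical ratio asymptotically for KL and for $\chi^2$. Two constants remain undetermined. For $\chi^2$ with $\lambda$ comparable to $H$, our bounds differ by a factor of up to $3/2$. For fixed behavior policies, we have only the order of the $\chi^2$ threshold. It would also be useful to find barriers for the constrained form, which has a second dual variable.

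# Appendix

## A Proofs of Section 3

In the first two proofs we omit $z$ and write $B=\eta-\eta_W$.

**Proof of Lemma 3.1.** Put $u=c(1-e^{-B/c})$ and $b=B-u$. Then $cb'=u$ and $0<cb''\le e^{H/c}$, and both $b$ and $b'$ vanish at $B=0$.

Since $c\ge\tau$, the function $e^{-x/c}\phi'(x)$ is nondecreasing on $[-H,H]$. For $v\in[0,H]$, the points $x=\eta-v$ and $x-B=\eta_W-v$ lie in that interval. So, for either sign of $B$,
$$\phi(x)-\phi(x-B)=\int_0^B\phi'(x-r)\,dr\le\phi'(x)\int_0^Be^{-r/c}\,dr=u\,\phi'(x).$$
Therefore
$$\widehat J(\eta,v)-u\,\partial\widehat J(\eta,v)-b=\eta_W-\phi(x)+u\phi'(x)\ge\widehat J(\eta_W,v).$$
Take $v=V(s')\ge W(s')$ and average. Since $\widehat J$ is nondecreasing in $v$, this gives (1). ∎

**Proof of Lemma 3.2.** Put $g=2c-2\lambda-H>0$, $\Lambda=\eta_W+2\lambda$, and
$$X=(\eta_W+2\lambda-W(s'))_+,\qquad Y=(\eta+2\lambda-V(s'))_+ .$$
Then $0\le X\le\Lambda\le2\lambda+H$. We have $J(\eta,V)=\eta+\lambda-\mathbb EY^2/(4\lambda)$ and $\partial J(\eta,V)=1-\mathbb EY/(2\lambda)$. In particular $\mathbb EX=2\lambda$. For every real $u$ it follows that
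$$J(\eta,V)-u\,\partial J(\eta,V)-\mathcal R(W)=\frac1{4\lambda}\mathbb E\big[X^2+2(B-u)X+Y(2u-Y)\big].\tag{5}$$

*Case 1: $B\ge0$.* For $\ell\in[0,\Lambda]$, define
$$u(\ell)=\frac c{2\lambda}\mathbb E\min\{X,\ell\},\qquad B(\ell)=2u(\ell)-\ell .$$
The function $B(\ell)$ is concave and piecewise linear, with $B(0)=0$ and $B(\Lambda)=H-\eta_W+g$. Until it first reaches $H-\eta_W$, its slope is therefore at least $g/\Lambda$. So we can regard $\ell$ and $u=(B+\ell)/2$ as increasing functions of $B\in[0,H-\eta_W]$, and
$$du/dB\le(1+\Lambda/g)/2\le\theta.$$
Set
$$b=\frac{uB}{2c}-\frac{\mathbb E[X(\ell-X)_+]}{4\lambda},$$
which vanishes at $B=0$. Let dots denote derivatives in $\ell$. Away from the finitely many values of $X$, the derivative of $\mathbb E[X(\ell-X)_+]$ is $\mathbb E[X;X<\ell]=\frac{2\lambda}c(u-\ell\dot u)$. Using $B+\ell=2u$ and $\dot B=2\dot u-1$, we get
$$\dot b=\frac{\dot uB+u\dot B-u+\ell\dot u}{2c}=\frac{u\dot B}c .$$
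Thus $cb'(\eta)=u$.

Since $V\ge W$, we have $0\le Y\le X+B$. By concavity in $Y$,
$$Y(2u-Y)\ge\min\{0,(X+B)(\ell-X)\}.$$
Also $X^2+2(B-u)X=X(X+B-\ell)$. Hence the bracket in (5) is at least $BX-X(\ell-X)$ if $X\le\ell$, and at least $B\ell$ if $X>\ell$. In both cases it is at least $B\min\{X,\ell\}-X(\ell-X)_+$, whose mean is $4\lambda b$. This proves (1).

*Case 2: $B<0$.* Set $b=\theta B^2/(2c)=B^2/g$. By concavity in $\eta$ and monotonicity in $V$,
$$J(\eta,V)-B\,\partial J(\eta,V)\ge J(\eta_W,V)\ge\mathcal R(W).$$
Since $X\le\Lambda$ and $|B|\le\Lambda$, we have $\min\{X,|B|\}\ge X|B|/\Lambda$. Thus
$$\partial J(\eta,V)\ge\partial J(\eta,W)=\frac{\mathbb E\min\{X,|B|\}}{2\lambda}\ge\frac{|B|}{2\lambda+H}.$$
As $\theta-1=(2\lambda+H)/g$, this gives $-(\theta-1)B\,\partial J(\eta,V)\ge B^2/g$. Adding it to the first inequality proves (1).

The two pieces of $b$ join with zero value and zero slope, so $b$ is a $\theta$-barrier. ∎

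**Proof of Lemma 3.3.** Let $W=(V^*-M)_+$, and let $b_z$ be a barrier for $(z,W)$. Extend $b_z$ to $\mathbb R$ by its tangent lines at $0$ and $H$. Its minimum lies in $[0,H]$, so $b_z(\Pi x)\le b_z(x)$. On $[0,H]$ we have $|cb_z'|\le\theta H$ and $0\le b_z\le\theta H^2/(2c)$.

Write $\widehat J_k$ and $\partial\widehat J_k$ for the values used at time $k$, and $\eta=\eta_k(z_k)$. Define
$$G_k^+=r_k+\gamma\widehat J_k,\qquad G_k^-=G_k^+-\gamma\big(cb_{z_k}'(\eta)\,\partial\widehat J_k+b_{z_k}(\eta)\big).$$
Let $\xi_k^\pm$ be $G_k^\pm$ minus its conditional mean. As $s_k'$ varies, $\widehat J_k$ varies by at most $LH$ and $\partial\widehat J_k$ by at most $L$. So the conditional ranges are at most $1+LH+\theta LH\le3\theta LH$.

If $\|\Delta_k\|_\infty\le M$, then $W\le V_k\le V^*+M$. The conditional mean of $G_k^+$ is then at most $Q^*(z_k)+\gamma M$. By (1), the conditional mean of $G_k^-$ is at least
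$$R(z_k)+\gamma\mathcal R^{z_k}(W)\ge Q^*(z_k)-\gamma M.$$

Fix $z$ and put $\widetilde Q_k=Q_k(z)-\gamma b_z(\eta_k(z))$. Since $b_z'$ is $(\theta/c)$-Lipschitz and $|\partial\widehat J_k|\le L$,
$$\widetilde Q_{k+1}\ge(1-\beta_k(z))\widetilde Q_k+\beta_k(z)G_k^--\tfrac12\theta cL^2\beta_k(z)^2 .$$
Consequently
$$Z_k=\widetilde Q_k-Q^*(z)+\gamma M-\mathsf A_k[\xi^-]+\tfrac12\theta cL^2\mathsf A_k[\beta]$$
satisfies $Z_{k+1}\ge(1-\beta_k(z))Z_k$ for $u\le k<t$. Since $Z_u\ge-C_0-N_u$ and $Q_t(z)\ge\widetilde Q_t$, we obtain the lower bound on $\Delta_t$ in (2).

For the upper bound, $Z_k'=\Delta_k(z)-\gamma M-\mathsf A_k[\xi^+]$ satisfies $Z'_{k+1}\le(1-\beta_k(z))Z'_k$ and $Z_u'\le C_0+N_u$. ∎

**Proof of Theorem 3.1.** Barriers exist by Lemmas 3.1 and 3.2. Fix a rational $M>0$. By Assumption 2.2, the martingales $\sum_k\beta_k(z)\xi_k^\pm$ have summable conditional variances, so they converge almost surely. The series $\sum_k\beta_k(z)\beta_k$ converges too. By Lemma D.1, $N_t\to0$ and $\mathsf A_t[\beta]\to0$. Also $\Gamma_{u,t}\to0$ for each $u$.

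Let $E=\limsup_t\|\Delta_t\|_\infty<\infty$. By (2), almost surely $E\le\gamma M$ for every rational $M>E$. Hence $E=0$. ∎

**Proof of Theorem 3.2.** Let $M_k=\varepsilon/2+2LH\gamma^k$. Then $M_{k+1}=\gamma M_k+\varepsilon/(2H)$ and $M_K\le\varepsilon$. Apply Lemma 3.3 to each of $M_0,\dots,M_{K-1}$.

The visits to $z$ occur at stopping times. After the $j$-th visit, $\mathsf A_t[\xi^\pm](z)$ is a sum of $j$ martingale differences with weights $\beta(1-\beta)^{j-i}$. (We set a difference to zero if its visit never occurs.) The squares of the weights sum to at most $\beta$. By the Azuma–Hoeffding inequality, this sum exceeds $\varepsilon/(8H)$ in absolute value with probability at most
$$2\exp\Big(-\frac{\varepsilon^2}{288\,\beta\theta^2L^2H^4}\Big)\le2e^{-\iota}.$$
Take a union bound over $z$, $j\le T$, the sign and $k$. With probability at least $1-\delta$, all the corresponding $N_t$ with $t\le T$ are at most $\varepsilon/(8H)$.

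The last term of (2) is at most $\theta cL^2\beta/2\le\varepsilon/(8H)$. If $[u,t)$ contains a full round, then $C_0\Gamma_{u,t}\le\varepsilon/(8H)$. The bound $M_0$ holds at all times. By (2) and induction, $\|\Delta_t\|_\infty\le M_k$ at all $t\le T$ after the end of round $k$. ∎

## B Proofs of Section 4

**Proof of Lemma 4.1.** The function $\partial J(\cdot,V)$ is continuous and nonincreasing. Hence solutions of (3) are unique in forward time and depend continuously on the initial point and on $V$. The unique zero $\eta_V$ is continuous in $V$. By compactness, solutions converge to the equilibrium uniformly over $V$ and over the bounded range of the iterates.

We choose three tolerances. First, take $\epsilon_1\in(0,1)$ such that $1+\gamma y(t_*)<-\epsilon_1$ holds whenever the initial point and the inputs of the test trajectory are changed by at most $\epsilon_1$. Next, take $\epsilon_2\in(0,\epsilon_1)$ such that, for $v\in[H-\epsilon_2,H]$, the equilibrium for inputs $(0,v)$ is within $\epsilon_1/2$ of that for $(0,H)$. Finally, put $\epsilon_3=(1-\gamma)\epsilon_2/2$. Let $D$ be a time after which every solution is within $\epsilon_3/2$ of its equilibrium.

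A *block* of length $\ell$ queries one state until its steps sum to at least $\ell$. For small steps the projection of $\eta$ is inactive: $(\phi'(x)-1)/x$ is nonnegative and bounded on $[-H,H]$, so the update lies between $\eta$ and $V(s')$. A block is therefore an Euler scheme for (3), with bounded martingale noise $\beta_t\xi_t$.

There is $\omega>0$ such that, if all steps and all partial sums of $\sum_t\beta_t\xi_t$ are at most $\omega$ in size, every block of length $D$ or $t_*$ ends within $\epsilon_3/2$ of the solution of (3). Indeed, as $\omega\to0$, any sequence of such schemes has a subsequence converging to a solution, by the Arzelà–Ascoli theorem, and solutions are unique. By Doob's inequality, this event has probability at least $1-C\sum_t\beta_t^2$ for some $C\ge\omega^{-2}$. We work on this event.

Say that the table is in position $i$ if $Q(u_i)\le0$ and its other five entries are at least $H-\epsilon_2$. It starts in position $0$. From position $i$, run five blocks.

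1. Query $u_{i+1}$ for length $D$. Its entries end within $\epsilon_1$ of the start of the test trajectory.
2. Query $w_i$ for length $D$. Since $V(u_i)=0$, the value $V(w_i)$ ends within $\epsilon_1$ of $1$.
3. Query $u_{i+1}$ for length $t_*$. Then $Q(u_{i+1})<0$.
4. Query $u_i$ for length $D$. Its successors are $u_{i-1}$ and $w_{i-1}$, so afterwards $Q(u_i)\ge H-\gamma\epsilon_2-\epsilon_3\ge H-\epsilon_2$.
5. Query $w_i$ for length $D$. In the same way, $Q(w_i)\ge H-\epsilon_2$.

The table is now in position $i+1$, and we repeat. Every state receives infinite total step size. During blocks 1–3 we have $Q(u_i)\le0$, and during blocks 4–5 we have $Q(u_{i+1})\le0$. So $\|\Delta_t\|_\infty\ge H$ at all times. ∎

**Proof of Theorem 4.1.** Assume $\gamma\ge1/2$. By Lemma 4.1, it suffices to show that the test trajectory reaches $y<-2$.

*(a)* Take $p=0$, so that $y(0)=\eta(0)=H$. Put $x=\eta-1$ and $v=\eta-y$. Then
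$$\dot x=-c(\phi'(x)-1),\qquad\dot v=-v+\phi(x)-c\phi'(x)+c,\qquad v(0)=0,$$
and $x$ decreases from $H-1$ toward $0$.

As $x\to\infty$ we have $\phi'(x)\to\infty$, so $x=o(\phi(x))$. By l'Hôpital's rule, $\liminf\phi/\phi'\ge\liminf\phi'/\phi''>c$. So there are $\epsilon,x_1>0$, independent of $\gamma$, with
$$\phi(x)-c\phi'(x)-x-3\ge\epsilon c\,\phi'(x)\qquad(x\ge x_1).$$
Suppose that $y\ge-2$ at all times, that is, $v\le x+3$. Then $\dot v\ge\epsilon|\dot x|$ while $x\ge x_1$. When $x$ reaches $x_1$, we get $\epsilon(H-1-x_1)\le v\le x_1+3$. This is false for large $H$.

*(b)* Let $c_0=\max\{H/2,\lambda+H/4\}$. If $\lambda\ge H/4$, take $p=0$, so that $\eta(0)=y(0)=H$. If $\lambda<H/4$, take $p=2\lambda/H$. The equilibrium for inputs $(0,H)$ is then $\eta(0)=H-2\lambda$ and $y(0)=H/2-\lambda$. In both cases
$$\eta(0)^2=4(c_0-\lambda)\,y(0),\qquad\eta(0)\ge H/2,\qquad y(0)\ge H/4 .$$

With inputs $(0,1)$, put $x=\eta-(1-p)$. Since $p\le2\lambda$, we have $\eta+2\lambda\ge1$ whenever $x\ge0$. Thus $\phi$ is quadratic at both inputs, which gives $\partial J=-x/(2\lambda)$ and $J\le1-x^2/(4\lambda)$. So $x(t)=x(0)e^{-ct/(2\lambda)}$, and
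$$y(t)\le1+e^{-t}\Big(y(0)-\frac{x(0)^2}{4\lambda}\int_0^te^{-(c/\lambda-1)r}\,dr\Big).$$

Let $\kappa=(c_0-\lambda)/\lambda\ge\epsilon/4$. Since $x(0)\ge\eta(0)-1$, we have $x(0)^2/(4\lambda)\ge(1-4/H)\kappa\,y(0)$. Also $c/\lambda-1\le(1-\epsilon)\kappa$. Define $t_*$ by $e^{-(1-\epsilon)\epsilon t_*/4}=\epsilon/2$. For $H\ge24/\epsilon$,
$$y(t_*)\le1+e^{-t_*}y(0)\Big(1-\big(1-\tfrac4H\big)\frac{1-\epsilon/2}{1-\epsilon}\Big)\le1-e^{-t_*}\frac{\epsilon H}{16}.$$
As $t_*$ depends only on $\epsilon$, this is below $-2$ once $H\ge H_0(\epsilon)$. ∎

## C Proofs of Section 5

Constants in $\mathcal O(\cdot)$ depend only on $a$, $\sigma$ and $\gamma$. We fix $m>0$ sufficiently small in terms of these, and put
$$\epsilon_1=m^{7/4},\qquad\epsilon_2=m^{3/2},\qquad\rho=2a/3 .$$
Note that $1/\rho\le0.06$. All lemmas concern a $\nu$-solution with $\nu\le m^3$. Differentiating the definition of $h_i$ gives, almost everywhere,
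$$\dot h_i=-h_i+\gamma\big(1+\psi'(x_i)\big)\dot e_{i-1}-\gamma\sigma\psi'(x_i)^2+\mathcal O(\nu),\qquad1+\psi'\ge0.\tag{6}$$
At a given time, we say that state $i$ is

- *calm* if $q_i\ge1$ or $h_i\le m$;
- *armed* if $q_i\le1$ and $h_i\ge\rho q_i-\epsilon_1$.

A state can be both. On an interval where $i$ is calm, $\dot e_i\le m+\nu$ almost everywhere.

**Lemma C.1.** *If $i-1$ is calm on $[s,t]$ and $i$ is calm at time $s$, then $i$ is calm on $[s,t]$.*

*Proof.* By (6),
$$\dot h_i\le-h_i+\gamma m+m^2/(4\sigma)+\mathcal O(\nu)\le-h_i+m.$$
So the inequality $h_i\le m$ persists once it holds. If $q_i(s)\ge1$ and $q_i(t')<1$, then $\dot q_i<0$ at some time in between, and at that time $h_i\le\nu\le m$. ∎

**Lemma C.2.** *Let $C_1=H/(2a\sigma^2)$. There is an integer $N_0$, independent of $n$, with the following property. If $\nu\le1/N_0$ and the states $i-N_0,\dots,i-1$ are calm on $[t-N_0,t]$, then $q_i(t),d_i(t)\le C_1m^2$.*

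*Proof.* Otherwise, take counterexamples with $N_0\to\infty$ and shift them so that $i=t=0$. By the Arzelà–Ascoli theorem and a diagonal argument, we obtain a bounded exact solution of (4) for all $i\le0$ and $t\le0$. It has $\dot e_i\le m$ for $i<0$, and $\max\{q_0(0),d_0(0)\}\ge C_1m^2$.

We use the following fact three times. Let $v$ be bounded and Lipschitz on $(-\infty,0]$, with $\dot v\le g(v)$, where $g$ is nonincreasing and negative above $v_0$. Then $v\le v_0$, because otherwise $v$ would be unbounded backward in time.

Let $E$ be the supremum of $q_i(t)$ over $i,t\le0$. From $\dot x_i\le m-\sigma\psi'(x_i)$ we get $x_i\le m/(2a\sigma)$. From $\dot d_i\le\sigma\psi'(E-d_i)$ we get $d_i\le E$. Since $\psi(x)\le-x$ for $x\le0$,
$$e_{i-1}+\psi(x_i)\le\max\{e_{i-1},d_i\}+a(x_i)_+^2\le E+\frac{m^2}{4a\sigma^2}.$$
The equation for $q_i$ now gives $E\le\gamma E+m^2/(4a\sigma^2)$. So $E\le C_1m^2/2$, a contradiction. ∎

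**Lemma C.3.** *Suppose that $i-1$ is armed on $[s,t]$ and that $q_i(s),d_i(s)\le C_1m^2$. Then on $[s,t]$ the state $i$ is armed, and*
$$d_i\le0.03\,q_{i-1}+\epsilon_2,\qquad q_i\le0.81\,q_{i-1}+\epsilon_2 .\tag{7}$$

*Proof.* Drop the index $i$ and write $p=q_{i-1}=e_{i-1}$. Then $\dot p\ge\rho p-\epsilon_1-\nu\ge\rho p-2\epsilon_1$.

*The bound on $d$.* It is strict at time $s$. At a time of equality, $x=0.97p-\epsilon_2\ge-1/(2a)$, so
$$\dot d\le0.02ap-2a\sigma\epsilon_2+\nu<0.02ap-0.06\epsilon_1\le0.03\,\dot p .$$
Hence equality is never reached. It follows that if $x<0$, then $|x|\le\epsilon_2$ and $p\le2\epsilon_2$. In all cases, $\psi(x)\le ap^2+a\epsilon_2^2$.

*The bound on $q$.* Let $G(p)=(p+ap^2/2)/\rho$. On $[0,1]$ we have $G(p)\le0.81p$ and $0\le G'\le2$. At time $s$ we have $q<G(p)+\epsilon_2$. At a time of equality,
$$\dot q\le-\epsilon_2+p+ap^2+a\epsilon_2^2+\nu<p+ap^2-4\epsilon_1\le G'(p)\,\dot p .$$
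Again equality is never reached. This proves (7), and in particular $q\le0.82$.

*The state is armed.* Let $v=h-\rho q$. Since $h\ge-q$, we have $v(s)\ge-(1+\rho)C_1m^2\ge-\epsilon_1$. Evaluate $\psi$ and $\psi'$ at $x$. By (6) and the identity $h+q=\gamma(p+\psi)$,
$$\dot v+v\ge\gamma\big[-\epsilon_1-\epsilon_1\psi'+\rho(p\psi'-\psi)-\sigma\psi'^2\big]-\mathcal O(\nu).$$
If $x\ge0$, then $p\ge x$, and the bracket is at least
$$-\epsilon_1-2\epsilon_1ax+(2/3-0.04)(ax)^2\ge-\epsilon_1-2\epsilon_1^2.$$
If $x<0$, the bracket is at least $-\epsilon_1-\mathcal O(\epsilon_2^2)$. Thus $\dot v+v\ge-\gamma\epsilon_1-\mathcal O(m^3)\ge-\epsilon_1$, and so $v\ge-\epsilon_1$ throughout. ∎

**Lemma C.4.** *Suppose that $e_{i-1}(t)\ge1-\nu$, $q_i(t)\le0.82$ and $d_i(t)\le0.031$. Then $q_i$ next reaches $1$ at a time $t'$ with $1/(6a)\le t'-t\le1/\rho$. On $[t,t']$ the state $i$ is armed and $e_{i-1}\ge0.93$.*

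*Proof.* We always have $\dot e_{i-1}\ge-1-\nu$ and $\dot d_i\le0.02a+\nu$. So on $[t,t+1/\rho]$ we have $e_{i-1}\ge0.939$ and $d_i\le0.062$, which gives $x_i\ge0.87$. On this interval, while $q_i\le1$,
$$h_i\ge-1+0.9\,(0.93+0.87^2a)\ge\rho+0.1 ,$$
where we used $a\ge25$. Hence $i$ is armed and $\dot q_i>\rho$, so $q_i$ reaches $1$ within time $1/\rho$. Finally, $\dot q_i\le1+a+\nu\le1.05a$, so $t'-t\ge0.18/(1.05a)\ge1/(6a)$. ∎

**Proof of Lemma 5.1.** Choose an integer $N\ge6aN_0$ with $0.81^{N-2}\le\epsilon_2$. Set $n=4N$ and $\nu=\min\{m^3,1/N_0\}$. We label states by integers, read modulo $n$. We construct times $0=t_0<t_1<\cdots$ with $t_{k+1}-t_k\ge1/(6a)$ and $q_{k+1}(t_{k+1})=1$, such that on $I_k=[t_k,t_{k+1}]$:

- (A) the states $k+1,\dots,\max\{k+2N,3N\}$ are armed;
- (B) the states $k+N,\dots,k+n$ are calm.

Label $i$ enters the list in (A) at time $s_i$, where $s_i=0$ for $i\le3N$ and $s_i=t_{i-2N}$ otherwise. We also prove that
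$$q_i(s_i),\,d_i(s_i)\le C_1m^2.\tag{8}$$
For $1\le i\le3N$, this follows from the initial condition. Suppose that the construction is complete up to time $t_k$.

*The entering state.* If $k>N$, the label $i=k+2N$ enters at time $t_k$. By (B), the states $k+N,\dots,k+2N-1$ were calm on $I_{k-N},\dots,I_{k-1}$. These intervals have total length at least $N_0$. Lemma C.2 gives (8).

*Property (A).* The hypotheses of Lemma C.4 hold for $i=k+1$ at time $t_k$. For $k=0$, this is the initial condition. For $k\ge1$, it follows from Lemma C.3, since state $k$ is armed on $[s_{k+1},t_k]$. Lemma C.4 defines $t_{k+1}$. It shows that $k+1$ is armed and that $e_k\ge0.93$ on $I_k$. Now apply Lemma C.3 on $[s_i,t_{k+1}]$ to $i=k+2,k+3,\dots$ in turn. This proves (A), and (7) for these labels.

*Property (B).* Iterating (7) gives $q_{k+N-1}\le0.81^{N-2}+6\epsilon_2\le7\epsilon_2$ on $I_k$. Hence $h_{k+N}\le7\epsilon_2+50a\epsilon_2^2\le m$, so $k+N$ is calm on $I_k$. The states $k+N+1,\dots,k+n$ are calm at time $t_k$. For $k=0$, this holds because each has $h_i\le\mathcal O(\nu)$. For $k\ge1$, it follows from (B) on $I_{k-1}$ and from $q_{k+n}(t_k)=q_k(t_k)=1$. Applying Lemma C.1 to these states in turn proves (B).

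The intervals $I_k$ cover $[0,\infty)$, and $e_k\ge0.93$ on $I_k$. ∎

**Proof of Theorem 5.1.** Take $n$ and $\nu\le0.01$ from Lemma 5.1. By enlarging $C$, we may assume that $\sum_t\beta_t^2$ is as small as we wish. The projection of $\eta$ is then inactive. The vector $\zeta_t$ of all $q_i$ and $d_i$ obeys
$$\zeta_{t+1}=\zeta_t+(\beta_t/n)\,U(\zeta_t,X_t),$$
where $X_t=(s_t,s_{t+1})$ is a finite irreducible chain with kernel $\mathcal P$, and $U$ is Lipschitz in $\zeta$. The stationary law of $s_t$ is uniform. So the stationary mean $\bar U$ differs from the vector field of (4) by $\mathcal O(\pi)$. Fix $\pi>0$ so that this difference is at most $\nu/2$.

We control the noise $\xi_t=U(\zeta_t,X_t)-\bar U(\zeta_t)$ by the Poisson equation (Benveniste et al., 1990). There is a bounded function $g$, Lipschitz in $\zeta$, with $g-\mathcal Pg=U-\bar U$. Hence
$$\xi_t=\big[g(\zeta_t,X_{t+1})-\mathcal Pg(\zeta_t,X_t)\big]+\big[g(\zeta_t,X_t)-g(\zeta_t,X_{t+1})\big].$$
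The first bracket is a bounded martingale difference. For the second, use summation by parts and the monotonicity of the steps. Its $\beta_t$-weighted partial sums are bounded by a constant times $\beta_0+\sum_t\beta_t^2$.

By Doob's inequality, the hypotheses of Lemma D.2 hold with probability at least $1-C\sum_t\beta_t^2$, for $F=\bar U$, steps $\beta_t/n$ and tolerance $\nu/2$. The resulting path is a $\nu$-solution and stays within $\nu$ of the iterates. By Lemma 5.1, every iterate has $\max_iq_i\ge0.93-\nu\ge0.9$. ∎

## D Auxiliary Lemmas

Both lemmas are standard. We include their proofs for completeness.

**Lemma D.1.** *If $\sum_k\beta_k(z)=\infty$ and $\sum_k\beta_k(z)\xi_k$ converges, then $\mathsf A_t[\xi](z)\to0$.*

*Proof.* The tails $S_t=\sum_{k\ge t}\beta_k(z)\xi_k$ tend to zero. The sequence $Z_t=\mathsf A_t[\xi](z)+S_t$ satisfies $Z_{t+1}=(1-\beta_t(z))Z_t+\beta_t(z)S_t$. So $Z_t\to0$. ∎

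**Lemma D.2.** *Let $F$ be continuous on a compact convex set $\mathcal B$. Let $\zeta_{t+1}=\zeta_t+\beta_t(F(\zeta_t)+\xi_t)$ stay in $\mathcal B$, where $\sum_t\beta_t=\infty$ and the $\xi_t$ are bounded by a fixed constant. For each $\nu>0$ there is $\omega>0$ with the following property. If all steps and all partial sums of $\sum_t\beta_t\xi_t$ are at most $\omega$ in size, then some $C^1$ path $\zeta(\cdot)$ in $\mathcal B$ satisfies*
$$\|\dot\zeta-F(\zeta)\|_\infty\le\nu,\qquad\|\zeta(\beta_0+\dots+\beta_{t-1})-\zeta_t\|_\infty\le\nu\quad\text{for all }t.$$

*Proof.* Let $\bar\zeta$ be the linear interpolation of the iterates, which is uniformly Lipschitz. Put $\ell=\sqrt\omega$ and $\zeta(u)=\ell^{-1}\int_u^{u+\ell}\bar\zeta$. This path lies in $\mathcal B$, within a constant times $\ell$ of $\bar\zeta$. Its derivative is $(\bar\zeta(u+\ell)-\bar\zeta(u))/\ell$. Up to an error of $2\omega/\ell$, this is an average of values of $F$ at points within a constant times $\ell+\omega$ of $\zeta(u)$. Both claims follow for small $\omega$, by uniform continuity of $F$. ∎
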